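\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\tl}{\tilde{\bm\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A Short Proof of Linear Last-Iterate Convergence for Games with Coupled Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng and Li proposed a decentralized primal-dual algorithm for strongly monotone games with coupled affine inequality constraints, and stated that its last iterate converges linearly with an explicit factor. This paper gives a short proof of that result under the same assumptions, on the whole stepsize region and with the same factor. The Lyapunov function is a sum of three squared Euclidean errors with scalar weights, and its contraction follows by adding one primal and one dual inequality. The original argument uses matrix weights and treats the projection as nonexpansive in a network-weighted norm, which it is not. A two-player example shows that the original Lyapunov function can increase in one step, so its one-step contraction is false as printed. We show that this function nevertheless decays at the stated rate, up to the constant $4$.
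\end{abstract}

\section{Introduction}
When selfish players share a limited resource, the natural solution concept is the generalized Nash equilibrium (GNE). Computing a GNE over a network is harder than computing it centrally, since every player has to estimate both the decisions of the others and the multiplier of the shared constraint. Inequality constraints add a further obstacle to a rate analysis. The multiplier estimates are averaged over the network and also projected onto an orthant, and the norms that suit these two operations differ.

Meng and Li \cite{ML} designed an algorithm for this setting. Their main result \cite[Theorem~1]{ML} asserts linear convergence with an explicit factor $a<1$ on an explicit stepsize region. It is expressed by two one-step inequalities for a matrix-weighted error $E(k)$, the second being $E(k+1)\le aE(k)$. Much of the proof is spent on the matrix weights, and one step involving them is invalid. We show that these weights can be dispensed with.

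{\bf Our Contribution.}
\begin{itemize}
\item[1)] We prove $V(k+1)\le aV(k)$ for a function $V$ with scalar weights only (Theorem~\ref{thm}). The assumptions, the stepsizes, the initial points and the factor $a$ are those of \cite{ML}. The primal step is handled by expanding one square, and the dual step by a scalar identity and the Cauchy--Schwarz inequality in $\mathbb{R}^2$. Adding the two estimates finishes the proof. The conversions between weighted and unweighted norms in \cite[(40), (41)]{ML} disappear, and no result of \cite{ML} is assumed.
\item[2)] The two one-step inequalities for $E$ in \cite{ML} are false as printed (Section~\ref{sec:ex}), so they cannot be reproved literally. We recover the second in the form $E(k)\le4a^{k-j}E(j)$ for $k\ge j$ (Corollary~\ref{cor}), and the first with the multiplier taken before its projection (Proposition~\ref{prop}). These comparisons are not needed for Theorem~\ref{thm}.
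\end{itemize}

{\bf Related Work.}
The dual update in \cite{ML} comes from the decentralized optimization methods of Alghunaim and coauthors \cite{AYS,ALYS}, and several of our ingredients are known. The identity (\ref{eq:id}) is the scalar form of \cite[(35)]{AYS}, \cite[Lemma~10]{XTSS} and \cite[Lemma~3]{ML}. The fixed point is built as in \cite{AYanS,ML}, and the primal-dual cross term is cancelled as in those papers. Our primal estimate is essentially \cite[Lemma~2]{ML} with a shorter derivation. It uses the splitting into consensus and disagreement that is familiar from \cite{Pavel,BG}.

The conflict between the network weight and a proximal step has been resolved before in optimization. In \cite{AYS} the weight is replaced by its smallest eigenvalue. This gives scalar weights, but it restricts the dual stepsize and worsens the factor. In \cite{AYanS} the algorithm averages immediately before the proximal step, and \cite{XTSS} obtains sharper rates for consensus optimization by comparing commuting weight matrices. What we add is inequality (\ref{eq:cs}), together with the scalar weight $\eta$ that goes with it. It removes the network weight one eigenvalue at a time, with no loss in the stepsizes or the factor of \cite{ML}.

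Linear rates for GNE seeking have since been obtained for equality constraints \cite{BBG}, for a tracking method in aggregative games \cite{CFFMN}, and for a forward-backward method with inequality constraints \cite{FB}. These results concern other algorithms. We know of no other proof of the theorem considered here.

Section~\ref{sec:pf} states the problem, and Section~\ref{sec:main} contains the algorithm and the convergence theorem. Section~\ref{sec:ex} gives the counterexample and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

{\bf Notations.} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2:=x^\top Hx$ for symmetric $H$. We write $col(\cdot)$ for stacking, $\otimes$ for the Kronecker product, $\mathbf{1}_N$ for the all-ones vector and $P_+$ for the Euclidean projection onto the nonnegative orthant. The extreme eigenvalues, the spectral radius and the least nonzero singular value of a matrix are $\lambda_{\min}(\cdot)$, $\lambda_{\max}(\cdot)$, $\rho(\cdot)$ and $\underline{\sigma}(\cdot)$. A vector of the form $\mathbf{1}_N\otimes u$ is called consensual. Numbered items in cited papers refer to their arXiv versions.

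\section{Problem Formulation}\label{sec:pf}
There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb{R}^{n_i}$ to minimize $f_i(x_i,x_{-i})$, where $x_{-i}$ collects the other decisions. The profile $x=col(x_1,\ldots,x_N)\in\mathbb{R}^n$ must lie in $\Omega:=\{x\mid Ax\le b\}$, where $A=[A_1,\ldots,A_N]$, $b=\sum_ib_i$, $A_i\in\mathbb{R}^{m\times n_i}$ and $b_i\in\mathbb{R}^m$. The pseudo-gradient is
\begin{align*}
F(x):=col(\nabla_1f_1(x),\ldots,\nabla_Nf_N(x)),
\end{align*}
with $\nabla_i$ the gradient in $x_i$. The players communicate over an undirected graph whose weight matrix $W$ is positive on the edges and the diagonal, and zero elsewhere. The following assumptions are those of \cite{ML}.

\begin{assumption}\label{a1}
Each $f_i$ is continuously differentiable and convex in $x_i$, and each $\nabla_if_i$ is $L$-Lipschitz on $\mathbb{R}^n$. The set $\Omega$ is nonempty and Slater's condition holds.
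\end{assumption}

\begin{assumption}\label{a2}
There is $\mu>0$ such that $(x-x')^\top(F(x)-F(x'))\ge\mu\|x-x'\|^2$ for all $x,x'\in\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{a3}
The graph is connected, $W=W^\top$ and $W\mathbf{1}_N=\mathbf{1}_N$.
\end{assumption}

\begin{assumption}\label{a4}
Every $A_i$ has rank $m$.
\end{assumption}

By Assumption~\ref{a3}, $I-W$ is positive semi-definite with kernel spanned by $\mathbf{1}_N$, and $\sigma:=\|W-\mathbf{1}_N\mathbf{1}_N^\top/N\|<1$.

The variational GNE is the point $x^*\in\Omega$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in\Omega$. It exists and is unique because $F$ is continuous and strongly monotone and $\Omega$ is nonempty, closed and convex \cite[Theorem~2.3.3]{FP}. Since $\Omega$ is a polyhedron, there is a multiplier $\lambda^*$ with
\begin{align}\label{eq:kkt}
F(x^*)+A^\top\lambda^*=0,\qquad 0\le\lambda^*\perp b-Ax^*\ge0,
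\end{align}
and Assumption~\ref{a4} makes it unique.

\section{The Algorithm and Convergence Analysis}\label{sec:main}
Player $i$ holds an estimate $\mathbf{x}_i\in\mathbb{R}^n$ of the profile, whose $i$th block is its own decision. For $\mathbf{x}=col(\mathbf{x}_1,\ldots,\mathbf{x}_N)$, let $\cR\mathbf{x}\in\mathbb{R}^n$ be the vector of these own decisions, and put
\begin{align*}
\mathbf{F}(\mathbf{x}):=col(\nabla_1f_1(\mathbf{x}_1),\ldots,\nabla_Nf_N(\mathbf{x}_N)).
\end{align*}
Then $\cR\cR^\top=I$, $\cR(\mathbf{1}_N\otimes x)=x$ and $\mathbf{F}(\mathbf{1}_N\otimes x)=F(x)$. Assumption~\ref{a1}, applied blockwise, shows that $\mathbf{F}$ is $L$-Lipschitz.

Let $\cW:=W\otimes I_n$, $\Pi:={\rm diag}\{A_1,\ldots,A_N\}$, $\mathbf{b}:=col(b_1,\ldots,b_N)$ and $\cB:=B\otimes I_m$, where $B$ is a symmetric square root of $(I-W)/2$. The kernel of $\cB$ consists of the consensual vectors. With stepsizes $\alpha,\beta,\gamma>0$, the iteration \cite[(7)]{ML} reads
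\begin{subequations}\label{eq:alg}
\begin{align}
\mathbf{x}_{k+1}&=\cW\mathbf{x}_k-\alpha\cR^\top(\mathbf{F}(\mathbf{x}_k)+\Pi^\top\bm\lambda_k),\label{eq:x}\\
\mathbf{v}_{k+1}&=(I-\cB^2)\bm\lambda_k+\beta(\Pi\cR\mathbf{x}_{k+1}-\mathbf{b})+\cB\mathbf{y}_k,\label{eq:v}\\
\mathbf{y}_{k+1}&=\mathbf{y}_k-\gamma\cB\mathbf{v}_{k+1},\label{eq:y}\\
\bm\lambda_{k+1}&=P_+[\mathbf{v}_{k+1}],\label{eq:l}
\end{align}
\end{subequations}
where $\mathbf{x}_0\in\mathbb{R}^{Nn}$ and $\bm\lambda_0\in\mathbb{R}^{Nm}$ are arbitrary and $\mathbf{y}_0=0$.

\begin{remark}
Subtracting consecutive instances of (\ref{eq:v}) eliminates $\mathbf{y}_k$ and leaves only $\cB^2$, so the iteration needs only communication between neighbors. This gives Algorithm~1 of \cite{ML}, whose first step is understood to be that of (\ref{eq:alg}).
\end{remark}

\begin{lemma}\label{lem:fix}
Under Assumptions~\ref{a1}--\ref{a4}, (\ref{eq:alg}) has a fixed point $(\mathbf{x}^*,\mathbf{v}^*,\mathbf{y}^*,\bm\lambda^*)$ with $\mathbf{x}^*=\mathbf{1}_N\otimes x^*$, $\bm\lambda^*=\mathbf{1}_N\otimes\lambda^*$ and $\mathbf{y}^*\in{\rm range}(\cB)$.
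\end{lemma}

\emph{Proof:} See Appendix A. \hfill$\blacksquare$

A tilde denotes the error relative to this point, as in $\tx_k:=\mathbf{x}_k-\mathbf{x}^*$. By (\ref{eq:y}) and $\mathbf{y}_0=0$, every $\ty_k$ lies in ${\rm range}(\cB)$. With $\mathbf{g}_k:=\beta\Pi\cR\tx_{k+1}$, the dual errors obey
\begin{align}\label{eq:err}
\begin{split}
\tv_{k+1}&=(I-\cB^2)\tl_k+\mathbf{g}_k+\cB\ty_k,\\
\ty_{k+1}&=\ty_k-\gamma\cB\tv_{k+1}.
\end{split}
\end{align}

The constants that appear in the theorem of \cite{ML} are
\begin{align*}
M_\alpha&:=\begin{bmatrix}1-\frac{\mu}{N}\alpha+L^2\alpha^2&(1+\sigma)L\alpha\\(1+\sigma)L\alpha&\sigma^2+3\sigma L\alpha+L^2\alpha^2\end{bmatrix},\\
\varepsilon&:=\alpha\min\{\mu/N,\sigma L\},\qquad\theta:=1-\alpha\beta\lambda_{\min}(\Pi\Pi^\top),\\
a&:=\max\{\rho(M_\alpha),\ \theta,\ 1-\gamma\underline{\sigma}^2(\cB)\}.
\end{align*}
Our stepsize conditions are
\begin{align}\label{eq:step}
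\rho(M_\alpha)<1,\quad2\alpha\beta\|\Pi\|^2\le\varepsilon,\quad\gamma\theta\le2-2\lambda_{\max}(\cB^2).
\end{align}
In \cite{ML} all three are imposed strictly, together with $\theta>0$ and $\gamma\lambda_{\max}(\cB^2)<1$. Hence (\ref{eq:step}) covers every stepsize admitted there.

Under (\ref{eq:step}) we have $3\varepsilon\le[M_\alpha]_{22}\le\rho(M_\alpha)<1$, and Assumption~\ref{a4} gives $0<2(1-\theta)\le\varepsilon$. Therefore
\begin{align}\label{eq:const}
\varepsilon<\tfrac13,\quad\tfrac56<\theta\le a<1,\quad\eta:=\frac{2\theta-1}{\theta}>\tfrac45.
\end{align}

The proof rests on one primal and one dual inequality.

\begin{lemma}\label{lem:p}
Under Assumptions~\ref{a1}--\ref{a4}, for all positive stepsizes,
\begin{align}\label{eq:p}
&\|\tx_{k+1}\|^2+\frac{2\alpha}{\beta}\tl_k^\top\mathbf{g}_k+\alpha^2\|\Pi^\top\tl_k\|^2\nonumber\\
&\qquad\le(\rho(M_\alpha)-\varepsilon)\|\tx_k\|^2.
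\end{align}
\end{lemma}

\emph{Proof:} See Appendix B. \hfill$\blacksquare$

\begin{lemma}\label{lem:d}
Under Assumptions~\ref{a1}--\ref{a4} and (\ref{eq:step}),
\begin{align}\label{eq:d}
&\eta\|\tl_{k+1}\|^2+\frac{\eta}{a\gamma}\|\ty_{k+1}\|^2\nonumber\\
&\qquad\le\theta\|\tl_k\|^2+2\tl_k^\top\mathbf{g}_k+2\|\mathbf{g}_k\|^2+\frac{\eta}{\gamma}\|\ty_k\|^2.
\end{align}
\end{lemma}

\emph{Proof:} See Appendix C. \hfill$\blacksquare$

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a4} and (\ref{eq:step}) hold, and set
\begin{align*}
V(k):=(1-\varepsilon)\|\tx_k\|^2+\frac{\alpha\eta}{\beta}\Big(\|\tl_k\|^2+\frac{\|\ty_k\|^2}{a\gamma}\Big).
\end{align*}
Then $a\in(0,1)$ and
\begin{align}
V(k+1)\le aV(k)\quad\text{for all }k\ge0.
\end{align}
In particular, $\|\mathbf{x}_k-\mathbf{1}_N\otimes x^*\|^2$ and $\|\bm\lambda_k-\mathbf{1}_N\otimes\lambda^*\|^2$ are $O(a^k)$.
\end{theorem}

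\emph{Proof:} By (\ref{eq:const}), $a\in(0,1)$ and the weights in $V$ are positive. Add $\alpha/\beta$ times (\ref{eq:d}) to (\ref{eq:p}). The cross terms cancel, and
\begin{align*}
\frac{2\alpha}{\beta}\|\mathbf{g}_k\|^2\le\varepsilon\|\tx_{k+1}\|^2,\quad
\alpha^2\|\Pi^\top\tl_k\|^2\ge\frac{\alpha}{\beta}(1-\theta)\|\tl_k\|^2
\end{align*}
by (\ref{eq:step}) and the definition of $\theta$. Since $\theta-(1-\theta)=\eta\theta$, we obtain
\begin{align*}
V(k+1)\le(\rho(M_\alpha)-\varepsilon)\|\tx_k\|^2+\frac{\alpha\eta}{\beta}\Big(\theta\|\tl_k\|^2+\frac{\|\ty_k\|^2}{\gamma}\Big).
\end{align*}
This is at most $aV(k)$, because $\rho(M_\alpha)-\varepsilon\le a(1-\varepsilon)$ and $\theta\le a$. \hfill$\blacksquare$

The convergence proof is now complete. The rest of this section relates it to the function used in \cite{ML}, namely
\begin{align*}
E(k):=\|\tx_k\|_H^2+\frac{\alpha}{\beta}\|\tl_k\|_Q^2+\frac{\alpha}{\beta\gamma}\|\ty_k\|^2,
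\end{align*}
where $H:=I-2\alpha\beta\cR^\top\Pi^\top\Pi\cR$ and $Q:=I-\gamma\cB^2$. The two inequalities asserted in \cite[(34), (36)]{ML} are
\begin{align}\label{eq:printed}
E(k+1)\le U(k)\quad\text{and}\quad E(k+1)\le aE(k),
\end{align}
where
\begin{align*}
U(k):={}&(\rho(M_\alpha)-\varepsilon)\|\tx_k\|^2-\alpha^2\|\Pi^\top\tl_k\|^2\\
&+\frac{\alpha}{\beta}\|\tl_k\|^2_{I-2\cB^2+2\cB^4}+\frac{\alpha}{\beta\gamma}\|\ty_k\|_Q^2.
\end{align*}
Both fail in the example of Section~\ref{sec:ex}. The following versions hold.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, $E(k)\le4a^{k-j}E(j)$ for all $k\ge j\ge0$.
\end{corollary}

\emph{Proof:} By (\ref{eq:step}) and (\ref{eq:const}), each eigenvalue $c$ of $\cB^2$ satisfies $\gamma c\le2c(1-c)/\theta<3/5$. So the eigenvalues of $Q$ lie in $[2/5,1]$, while those of $H$ lie in $[1-\varepsilon,1]$. Also $\varepsilon<1/3$ and $4/5<\eta\le\theta\le a<1$. Comparing term by term gives $\frac25V\le E\le\frac32V$, and Theorem~\ref{thm} yields the claim with the constant $15/4$. \hfill$\blacksquare$

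\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a4}, for all positive stepsizes, $E(k+1)\le U(k)$ holds when $\tl_{k+1}$ is replaced by $\tv_{k+1}$ in $E(k+1)$.
\end{proposition}

\emph{Proof:} See Appendix D. \hfill$\blacksquare$

\begin{remark}\label{rem:gap}
The first inequality of \cite[(39)]{ML} passes from $\|\tl_{k+1}\|\le\|\tv_{k+1}\|$ to $\|\tl_{k+1}\|_Q\le\|\tv_{k+1}\|_Q$. This is the invalid step: $Q$ is not diagonal, and $P_+$ can increase the $Q$-norm. Theorem~\ref{thm} uses the projection only in the Euclidean norm.
\end{remark}

\section{A Numerical Example}\label{sec:ex}
The example can be checked by hand. Take $N=2$, $m=n_i=1$, $f_i(x)=x_i^2/2$, $A_i=1$, $b_i=0$ and
\begin{align*}
W=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix},\quad\alpha=\beta=0.01,\quad\gamma=1.8.
\end{align*}
Assumptions~\ref{a1}--\ref{a4} hold with $\mu=L=1$ and $\sigma=0.8$, and the fixed point is zero. Both
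\begin{align*}
M_\alpha=\begin{bmatrix}0.9951&0.018\\0.018&0.6641\end{bmatrix}
\end{align*}
and $I-M_\alpha$ are positive definite, so $\rho(M_\alpha)<1$. Moreover, $\varepsilon=0.005$, $\theta=0.9999$ and $\lambda_{\max}(\cB^2)=0.1$. Thus all the strict stepsize conditions of \cite{ML} are met. For $u\in\mathbb{R}^2$,
\begin{align*}
\gamma\|\cB u\|^2=0.09(u_1-u_2)^2,\quad\|u\|_Q^2=\|u\|^2-\gamma\|\cB u\|^2.
\end{align*}

Start from $\mathbf{x}_0=0$ and $\bm\lambda_0=col(18,-2)$. Then $E(0)=328-36=292$ and $U(0)=292-0.0328$. One step of (\ref{eq:alg}) gives $\cR\mathbf{x}_1=-0.01\bm\lambda_0$,
\begin{align*}
\mathbf{v}_1=col(16.9982,-0.9998),\quad\bm\lambda_1=col(16.9982,0),
\end{align*}
and $\mathbf{y}_1=-\gamma\cB\mathbf{v}_1$. Dropping the nonnegative primal term,
\begin{align*}
E(1)\ge0.91\cdot16.9982^2+0.09\cdot17.998^2>292.08.
\end{align*}
Hence $E(1)>E(0)>U(0)$, which contradicts both inequalities in (\ref{eq:printed}). In agreement with Remark~\ref{rem:gap}, $\|\bm\lambda_1\|_Q^2>262.9$ whereas $\|\mathbf{v}_1\|_Q^2<260.8$.

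The initial multiplier has a negative entry, which \cite{ML} expressly allows. We do not settle whether $E$ contracts at every step under the extra restriction $\bm\lambda_0\ge0$. Theorem~\ref{thm} and Corollary~\ref{cor} hold for every $\bm\lambda_0$.

\section{Conclusion}\label{sec:con}
The algorithm of Meng and Li contracts a scalar-weighted sum of squared Euclidean errors, with the factor they stated and for all the stepsizes they admitted. Removing the matrix weights shortens the proof and also removes its invalid step. Their matrix-weighted error need not decrease at every step, but it decays at the same rate up to an absolute constant.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:fix}}
Put $\mathbf{v}^*:=\mathbf{1}_N\otimes(\lambda^*+\frac{\beta}{N}(Ax^*-b))$. The two conditions in (\ref{eq:kkt}) make (\ref{eq:x}) and (\ref{eq:l}) stationary, and $\cB\mathbf{v}^*=0$ does the same for (\ref{eq:y}). The $N$ blocks of $\mathbf{v}^*-\bm\lambda^*-\beta(\Pi x^*-\mathbf{b})$ sum to zero. This vector is thus orthogonal to $\ker(\cB)$, and equals $\cB\mathbf{y}^*$ for a unique $\mathbf{y}^*\in{\rm range}(\cB)$. Since $\cB\bm\lambda^*=0$, (\ref{eq:v}) is stationary too. \hfill$\blacksquare$

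\subsection{Proof of Lemma \ref{lem:p}}
Let $\mathbf{d}:=\cR^\top(\mathbf{F}(\mathbf{x}_k)-F(x^*))$. By $\cR\cR^\top=I$ and (\ref{eq:x}), the left side of (\ref{eq:p}) equals
\begin{align*}
\|\tx_{k+1}+\alpha\cR^\top\Pi^\top\tl_k\|^2=\|\cW\tx_k-\alpha\mathbf{d}\|^2.
\end{align*}
Write $\tx_k=\mathbf{1}_N\otimes u+\mathbf{e}$ with $\mathbf{e}$ orthogonal to the consensual vectors, and set $p:=\sqrt N\|u\|$, $q:=\|\mathbf{e}\|$. Then $\cW\tx_k=\mathbf{1}_N\otimes u+\cW\mathbf{e}$ is an orthogonal sum, $\|\cW\mathbf{e}\|\le\sigma q$ and $\|\mathbf{d}\|^2\le L^2(p^2+q^2)$. As $\|\mathbf{F}(\mathbf{x}_k)-F(x^*+u)\|\le Lq$, Assumption~\ref{a2} gives
\begin{align*}
(\cW\tx_k)^\top\mathbf{d}&=u^\top(\mathbf{F}(\mathbf{x}_k)-F(x^*))+(\cW\mathbf{e})^\top\mathbf{d}\\
&\ge\tfrac{\mu}{N}p^2-Lpq-\sigma Lq(p+q).
\end{align*}
Expanding the square with these bounds,
\begin{align*}
\|\cW\tx_k-\alpha\mathbf{d}\|^2&\le(p,q)M_\alpha(p,q)^\top-\tfrac{\mu}{N}\alpha p^2-\sigma L\alpha q^2\\
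&\le(\rho(M_\alpha)-\varepsilon)(p^2+q^2),
\end{align*}
and $p^2+q^2=\|\tx_k\|^2$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:d}}
Choose an orthonormal eigenbasis of $\cB$. Fix one basis vector, with eigenvalue $s$, and put $c:=s^2$. Let $l,g,y,v,y_+$ be the coordinates of $\tl_k,\mathbf{g}_k,\ty_k,\tv_{k+1},\ty_{k+1}$ along it, and let $z:=(1-c)l+g$. By (\ref{eq:err}), $z=v-sy$ and $y_+=y-\gamma sv$. The cross terms in $z^2$ and $y_+^2/\gamma$ agree, so
\begin{align}\label{eq:id}
(1-\gamma c)v^2+y_+^2/\gamma=z^2+(1-\gamma c)y^2/\gamma.
\end{align}

Put $h:=\theta l^2+2lg+2g^2$. Since $\eta\theta=2\theta-1$ and $\gamma\theta\le2(1-c)$,
\begin{align*}
(l+2g)^2+\eta\theta l^2&=2h,\\
\eta\theta+(1-2c)^2&=2\theta-4c(1-c)\le2\theta(1-\gamma c).
\end{align*}
In particular $h\ge0$ and $1-\gamma c>0$. As $2z=(l+2g)+(1-2c)l$, the Cauchy--Schwarz inequality bounds $\eta\theta(2z)^2$ by the product of the two left sides. Hence
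\begin{align}\label{eq:cs}
\eta z^2\le(1-\gamma c)h.
\end{align}

Multiply (\ref{eq:id}) by $\eta/(1-\gamma c)$ and apply (\ref{eq:cs}). If $c>0$ then $1-\gamma c\le a$, and if $c=0$ then $y_+=0$ because $\ty_{k+1}\in{\rm range}(\cB)$. In both cases
\begin{align*}
\eta v^2+\frac{\eta}{a\gamma}y_+^2\le h+\frac{\eta}{\gamma}y^2.
\end{align*}
Sum over the basis. Since $P_+$ is nonexpansive in the Euclidean norm, $\|\tl_{k+1}\|\le\|\tv_{k+1}\|$, and (\ref{eq:d}) follows. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop}}
Identity (\ref{eq:id}) holds for all positive stepsizes. As in \cite[(37)]{ML}, bound $z^2$ in it by
\begin{align*}
z^2+(cl+g)^2=(1-2c+2c^2)l^2+2lg+2g^2.
\end{align*}
Sum over the basis, multiply by $\alpha/\beta$ and add (\ref{eq:p}). The cross terms cancel, and $\|\tx_{k+1}\|^2-\frac{2\alpha}{\beta}\|\mathbf{g}_k\|^2=\|\tx_{k+1}\|_H^2$ gives the claim. \hfill$\blacksquare$

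\begin{thebibliography}{11}
\bibitem{ML} M. Meng and X. Li, ``Linear last-iterate convergence for continuous games with coupled inequality constraints,'' arXiv:2207.13924, 2022.

\bibitem{AYS} S. A. Alghunaim, K. Yuan, and A. H. Sayed, ``A linearly convergent proximal gradient algorithm for decentralized optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2019, arXiv:1905.07996.

\bibitem{ALYS} S. A. Alghunaim, Q. Lyu, M. Yan, and A. H. Sayed, ``Dual consensus proximal algorithm for multi-agent sharing problems,'' \emph{IEEE Transactions on Signal Processing}, vol. 69, 2021.

\bibitem{XTSS} J. Xu, Y. Tian, Y. Sun, and G. Scutari, ``Distributed algorithms for composite optimization: Unified framework and convergence analysis,'' arXiv:2002.11534, 2020.

\bibitem{AYanS} S. A. Alghunaim, M. Yan, and A. H. Sayed, ``A multi-agent primal-dual strategy for composite optimization over distributed features,'' arXiv:2006.08722, 2020.

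\bibitem{Pavel} L. Pavel, ``Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach,'' \emph{IEEE Transactions on Automatic Control}, vol. 65, no. 4, 2020.

\bibitem{BG} M. Bianchi and S. Grammatico, ``Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate,'' \emph{IEEE Control Systems Letters}, vol. 5, no. 2, 2021.

\bibitem{BBG} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.

\bibitem{CFFMN} G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, ``Tracking-based distributed equilibrium seeking for aggregative games,'' arXiv:2210.14547, 2022.

\bibitem{FB} B. Franci and M. Bianchi, ``Linear convergence in (stochastic) generalized Nash equilibrium problems with coupling inequality constraints,'' \emph{IEEE Control Systems Letters}, vol. 10, pp. 1357--1362, 2026.

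\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\end{thebibliography}

\end{document}
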